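# From Orders to Orientations: How Far the $l!$ Cost of Relational Pooling Can Be Reduced

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k,l$-WL framework of Zhou, Wang and Zhang (2023) stays permutation invariant by running its base encoder on $l!$ copies of the graph, one for each order of the labeled node set. Its authors ask whether a smaller permutation design can replace the symmetric group. We show that the answer depends on whether the design can carry a sign. If the copies differ only in node labels, a message passing encoder needs all $l!$ of them. If we allow a larger fixed WL dimension and communication between copies, the optimal number on graphs with $n\ge l^2$ nodes is $\min\{l,\log n\}^{\Theta(l)}$. In contrast, copies that also carry orientations of subsets recover the power of all $l!$ orders with only $2^{O(l\log\log l)}$ copies, on graphs of any size. Every design needs $2^{\Omega(l)}$ copies. The upper bounds rest on a structure lemma for permutation groups, and the lower bounds on Cai–Fürer–Immerman graphs whose bits are signs of permutations.

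## 1 Introduction

Message passing neural networks (MPNNs) distinguish no more graphs than the one-dimensional Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019). Node IDs remove this limit, and relational pooling (RP) restores invariance by aggregating over all ways of assigning them (Murphy et al., 2019). Zhou et al. (2023) developed this idea into $k,l$-WL, which gives IDs to $l$ nodes and uses $k$-WL as its base encoder.

Their implementation first selects node sets and then visits the $l!$ orders of each set. In their ablation study, most sets can be dropped with no loss, while dropping most orders is very harmful. They suggest looking for a permutation group other than the symmetric group, and leave the theory of such designs open.

We study how many copies of the graph an invariant network needs to retain the power of all orders of a given set. Table 1 summarizes the answer.

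| Design | Base encoder | Copies needed | Copies sufficient |
|---|---|---|---|
| Labels | MPNN | $l!$, if $n\ge 2^{l+2}+l$ | $l!$ |
| Labels, independent copies | large fixed dimension | $\mu^{(1-o(1))l}$ | $l!$ |
| Labels, communicating copies | large fixed dimension | $\mu^{(1/2-o(1))l}$ | $\mu^{O(l)}$ |
| Arbitrary, communicating copies | large fixed dimension | $2^{l/4}$ | $2^{O(l\log\log l)}$ |

*Table 1. The cost of matching all orders of $l$ nodes, for large $l$ and $n\ge l^2$. Here $\mu=\min\{l,\log n\}$.*

The paper is organized around the following contributions.

1. Section 4 defines $k,\Omega$-WL, in which the copies are indexed by any set $\Omega$ on which the symmetric group acts.
2. Section 5.1 determines the optimal size of a label design, up to a constant factor in the exponent.
3. Section 5.2 constructs an oriented design of size $(l!)^{o(1)}$ that works for all graph sizes.
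4. Section 6 discusses what these bounds mean for $k,l$-GNNs.

All proofs are in Appendix A.

## 2 Related Work

**Relational pooling and subgraph GNNs.** Sampling orders (Murphy et al., 2019) or using a small group of them (Huang et al., 2022) gives up exact invariance. Identical marks (Papp & Wattenhofer, 2022) keep invariance, and are subsumed by ordered marks (Qian et al., 2022). Raßmann et al. (2025) fully compare the counting logics with reusable and non-reusable variables. These hierarchies count labeled nodes, whereas we count the copies spent on one set. Dym et al. (2024) show that continuity forces unweighted frames for point clouds to use the whole symmetric group. Our lower bounds do not assume continuity.

**Canonization and symmetric computation.** Luks (1999) tests isomorphism of hypergraphs on $l$ points in time $2^{O(l)}$. Schweitzer & Wiebking (2019) canonize arbitrary nested objects with the same dependence on $l$. We borrow their strategy of reducing to coset intersection by recursion over subsets. Their algorithms compute with generators chosen from an arbitrary numbering, so they do not yield equivariant networks.

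For choiceless computation, Blass et al. (1999) use all $l!$ orders. Laubner (2011) achieves single-exponential cost for a graph on the $l$ points themselves. In our setting the rest of the graph imposes a structure of unbounded arity and depth on these points. Our use of orientations is related to the parity tracking of Dawar et al. (2008).

**Lower bounds.** We use the construction of Cai et al. (1992) and its cops-and-robber analysis (Dawar & Richerby, 2007). Our sign gadget is in the spirit of graphs with alternating automorphism group, which need exponentially many nodes (Liebeck, 1983). The bound $2^{l/4}$ is an instance of the standard support method (Anderson & Dawar, 2017), included for comparison. That method does not give bounds above $2^l$.

## 3 Preliminary

Graphs are finite and undirected, and may have node features. An input is a graph $G$ whose node set $V$ contains a distinguished set $S$ of size $l\ge2$. We call the elements of $S$ *points*, and identify the distinguished sets of different inputs arbitrarily. Logarithms have base 2.

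For $\mathbf u\in V^k$, let $\psi_i(\mathbf u,x)$ be $\mathbf u$ with its $i$-th entry replaced by $x$. For $k\ge2$, $k$-WL starts from the isomorphism type of $\mathbf u$ and repeats

$$c_k^{t+1}(\mathbf u)=\mathrm{Hash}\Big(c_k^t(\mathbf u),\ \big(\{\!\{c_k^t(\psi_i(\mathbf u,x))\mid x\in V\}\!\}\big)_{i\in[k]}\Big),$$

where Hash is injective. Two graphs are refined together until their joint partition is stable, and $c_k(G)$ is the multiset of stable colors. In this convention 2-WL has the power of 1-WL, and so of MPNNs.

For an order $\mathbf v$ of $S$, the graph $G^{\mathbf v}$ gives $\mathbf v_i$ the extra label $i$. The inner pooling step of $k,l$-WL computes

$$P_k(G)=\{\!\{c_k(G^{\mathbf v})\mid \mathbf v\text{ is an order of }S\}\!\}.$$

An algorithm **matches** $P_k$ on $n$ nodes if it distinguishes every pair of $n$-node inputs that $P_k$ distinguishes.

## 4 $k,\Omega$-WL: A Framework for Permutation Designs

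### 4.1 Designs: replacing the set of orders

Pooling over a fixed nonempty proper subset of the orders is not invariant, as one sees by giving the points distinct features. We therefore replace orders by other objects.

A **design** is a nonempty finite set $\Omega$ with an action of $\mathrm{Sym}(S)$. Each orbit is the coset space of a subgroup, so it consists of orders taken modulo a permutation group. Two kinds of design will matter.

- A **label design** is a set of maps from $S$ to some alphabet, closed under $\mathrm{Sym}(S)$. Labels may repeat. Full orders, identical marks and partial IDs are examples.
- An **oriented design** consists of tuples of labelings and oriented subsets of $S$.

An *oriented set* is an expression $\pm x_1\wedge\dots\wedge x_j$ in distinct points, where exchanging two points changes the sign. Every subset has two orientations. Those of the empty set are the constants $\pm1$.

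### 4.2 $k,\Omega$-WL: communication between copies

Put $\hat x=x$ for $x\in S$, and $\hat x=*$ otherwise. The *pattern* $\mathrm{pat}(\omega,\mathbf u)$ is the $\mathrm{Sym}(S)$-orbit of $(\omega,\hat{\mathbf u})$. We define $\mathrm{pat}(\omega,\omega',\mathbf u)$ in the same way. Patterns do not depend on the edges or features of the graph.

The algorithm colors *positions* $(\omega,\mathbf u)\in\Omega\times V^k$.

1. The initial color consists of the isomorphism type of $\mathbf u$ and $\mathrm{pat}(\omega,\mathbf u)$.
2. The next color hashes the current color, the $k$ multisets $\{\!\{c^t(\omega,\psi_i(\mathbf u,x))\mid x\in V\}\!\}$, and the multiset
$$\{\!\{(\mathrm{pat}(\omega,\omega',\mathbf u),\,c^t(\omega',\mathbf u))\mid\omega'\in\Omega\}\!\}.\tag{1}$$
3. The output is the multiset of stable colors.

The **independent** version omits (1). When $\Omega$ is the set of orders, this version is equivalent to $P_k$.

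An isomorphism $f$ between inputs acts on $\Omega$ through its restriction to $S$. The positions $(\omega,\mathbf u)$ and $(f\omega,f\mathbf u)$ have equal colors in every round, so the algorithm is exactly invariant. Its total number of messages is polynomial in $|\Omega|n^k$.

## 5 The Size of Expressive Designs

### 5.1 Label designs

With a message passing encoder, no copy can be saved, even if the copies communicate.

**Theorem 5.1.** *Let $n\ge2^{l+2}+l$ and let $\Omega$ be a label design. If $2,\Omega$-WL matches $P_2$ on $n$ nodes, then $|\Omega|\ge l!$.*

A stronger encoder does not remove the factorial growth.

**Theorem 5.2.** *Fix $k\ge2$ and $\varepsilon>0$. Let $l$ be sufficiently large, $n\ge l^2$, and $\mu=\min\{l,\log n\}$. Let $\Omega$ be a label design.*

*(a) If $k,\Omega$-WL matches $P_2$ on $n$ nodes, then $|\Omega|\ge\mu^{(1/2-\varepsilon)l}$.*

*(b) If its independent version does so, then $|\Omega|\ge\mu^{(1-\varepsilon)l}$.*

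The hard graphs split $S$ into blocks of size $\Theta(\mu)$. Each block controls one bit, which is flipped by its odd permutations. A labeling fixes that bit only if it is injective on the block.

The gadget for a block has exponential size, which is why $\log n$ appears. The next theorem shows that this dependence is correct.

**Theorem 5.3.** *For all $k\ge2$ and $n\ge l$, there is a label design $\Omega$ of size $(k\log n)^{O(l)}$ such that $(k+9),\Omega$-WL matches $P_k$ on $n$ nodes.*

Using all orders when $l\le\log n$, we obtain the following.

**Corollary 5.4.** *Fix $k\ge2$ and $K\ge k+9$. For large $l$ and $n\ge l^2$, the smallest label design with which $K,\Omega$-WL matches $P_k$ on $n$ nodes has size $\min\{l,\log n\}^{\Theta(l)}$.*

### 5.2 Oriented designs

Orientations remove the dependence on $n$.

**Theorem 5.5.** *For every $l\ge3$, there is an oriented design $\Omega$ of size $2^{O(l\log\log l)}$ such that $(k+9),\Omega$-WL matches $P_k$ for every $k\ge2$ and every number of nodes.*

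Thus for $n\ge2^l$ and fixed encoder dimension, label designs need $(l!)^{1/2-o(1)}$ copies, while oriented designs need only $(l!)^{o(1)}$. At most the factor $\log\log l$ in the exponent can still be removed.

**Proposition 5.6.** *Fix $k\ge2$. Let $l$ be sufficiently large and $n\ge l^2$. Every design $\Omega$ with which $k,\Omega$-WL matches $P_2$ on $n$ nodes has $|\Omega|\ge2^{l/4}$.*

The upper bounds start from Lemma A.1. It says that any permutation group can be reduced, using few unique IDs and a small alphabet, to a group that permutes the rows of some tables freely, subject to sign constraints. Refinement can test whether cosets of such groups intersect. It uses orientations only for the sign constraints.

## 6 Consequences for $k,l$-GNN: Scalability and Limits

Our designs can replace the inner pooling step under any policy for selecting node sets. The bounds then show how large these sets can be at polynomial cost.

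**Corollary 6.1.** *Fix $k\ge2$, let $l\le\sqrt n$, and allow $n^{O(1)}$ copies and encoder dimension $k+9$.*

1. *Label designs can match $P_k$ if and only if $l=O(\log n/\log\log n)$.*
2. *Oriented designs can match it whenever $l=O(\log n/\log\log\log n)$.*
3. *No design can match it unless $l=O(\log n)$.*

The first range is the one in which $l!$ is already polynomial. So no label design extends the reach of the original method by more than a constant factor.

The upper bounds are asymptotic, and their constants give no saving at the values $l\le6$ used by Zhou et al. (2023). Theorem 5.1 does apply there: for $l=4$, all 24 orders are needed on graphs with 68 nodes. The lower bounds concern a given set $S$ and a design fixed before the graph is seen. They do not cover methods that also label other nodes.

## 7 Conclusions

For networks whose copies differ only in labels, the cost of pooling over orders is $\min\{l,\log n\}^{\Theta(l)}$. Orientations lower it to $2^{O(l\log\log l)}$ for all graph sizes. We leave open whether some design attains $2^{O(l)}$, and whether Theorem 5.3 holds for independent copies.

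## A Proof

### A.1 Notations and cited results

We use five published results.

- **(F1)** Let $m\ge10$ and $1\le r\le m/4$. A subgroup of $\mathrm{Alt}(m)$ of index less than $\binom mr$ contains the pointwise stabilizer in $\mathrm{Alt}(m)$ of some set of fewer than $r$ elements (Dixon & Mortimer, 1996, Theorem 5.2A).
- **(F2)** A primitive group of degree $m$ not containing $\mathrm{Alt}(m)$ has a base of size at most $\max\{\sqrt m,25\}$ (Halasi et al., 2019). A base is a set with trivial pointwise stabilizer.
- **(F3)** A subdirect product of nonabelian finite simple groups is the full product, unless its projection to some two factors is the graph of an isomorphism (Scott, 1980).
- **(F4)** Fix $\delta>0$ and a sufficiently large $d$. For all sufficiently large even $\nu$, there is a $d$-regular graph on $\nu$ vertices in which at least $(1-\delta)d|Q|/2$ edges leave every vertex set $Q$ with $|Q|\le\nu/2$ (Bollobás, 1988).
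- **(F5)** A graph of average degree at least $4j$, where $j\ge1$, has a $(j+1)$-connected subgraph (Mader's theorem; Diestel, 2017, Theorem 1.4.3).

**Objects.** An *object* is a point, a constant, or a finite tuple or multiset of objects. The group $\mathrm{Sym}(S)$ acts on objects by renaming points. The *size* of an object is the number of distinct objects occurring in it at any depth, including itself.

**Tables.** A *table system* $\mathcal T$ partitions $S$ into rectangular arrays. Let $\mathrm{Sym}(\mathcal T)$ be the group of permutations that preserve each column and map rows to rows. It permutes the rows of each table independently. Let $\mathrm{Alt}(\mathcal T)$ be the subgroup that is even on the rows of every table.

A group $A$ is *tabular* for $\mathcal T$ if $\mathrm{Alt}(\mathcal T)\le A\le\mathrm{Sym}(\mathcal T)$. Then $\mathrm{Sym}(\mathcal T)/A$ is a vector space over $\mathbb F_2$. A linear functional on it is a sum of row parities of some tables. It is therefore the parity of the action on a set $T$ consisting of one column from each of those tables, and $A$ acts evenly on $T$.

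**Short labelings.** For an integer $\rho\ge\max\{5,\log l\}$, let $\Lambda_\rho$ be the set of labelings of $S$ that draw on $3\rho^6$ reusable labels and $\lfloor l/\log l\rfloor$ unique labels. Each unique label occurs at most once. Then

$$|\Lambda_\rho|\le(3\rho^6)^l(l+1)^{l/\log l}\le(9\rho^6)^l.$$

We regard subsets of $S$ as members of $\Lambda_\rho$ that use two fixed labels.

### A.2 Two lemmas on permutation groups

The first step of the next proof uses a halving argument in the style of Zemlyachenko et al. (1985).

**Lemma A.1.** *For every $A\le\mathrm{Sym}(S)$, there are $b\in\Lambda_\rho$ and a table system $\mathcal T$ for which the stabilizer $A_b$ is tabular. Moreover, $b$ is constant on columns, and every table has one row or at least $\rho$ rows.*

*Proof.* Put $D=\rho^2\ge25$. For a group $B$, say that a set $J$ *pins* a point $y$ if passing to the pointwise stabilizer $B_{(J)}$ shrinks the orbit of $y$ to at most half its size.

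**Step 1: fixing points.** Start with $B=A$. As long as possible, replace $B$ by $B_{(J)}$ for a set $J$ of one of two kinds.

- $J$ is an orbit with $2\le|J|\le D^3$. Give its points distinct labels from a reusable palette of size $D^3$.
- $J$ is a set of non-fixed points that pins more than $D|J|$ points. Give its points fresh unique labels.

Each step shrinks $B$, and no point is labeled twice. The sum $\sum_y\log|y^B|$ starts at most at $l\log l$ and never increases. A step of the second kind lowers it by more than $D|J|$. Hence at most $l\log l/D\le l/\log l$ unique labels are used.

However we complete the labeling with reusable labels, an element of $A$ preserving it fixes each successive $J$ pointwise. It therefore lies in the final group $B$. For this group, every nontrivial orbit has more than $D^3$ points, and every set $J$ of non-fixed points pins at most $D|J|$ points.

**Step 2: small cells.** Join two non-fixed points $x,y$ if $\{x\}$ pins $y$. This means that

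$$|(x,y)^B|\le\tfrac12|x^B||y^B|,$$

so the relation is reflexive, symmetric and $B$-invariant. Each point is joined to at most $D$ points. Call the connected components *cells*.

Every cell has at most $D$ points. Otherwise, take the smallest ball around one of its points $x$ that has more than $D$ points. This ball has at most $D^2$ points and is invariant under $B_x$. All its points are then pinned by $x$, a contradiction.

**Step 3: the action on cells.** Call an orbit of $B$ on cells a *family*. A family has $m>D^2$ cells.

Let $O$ be a point orbit meeting these cells. A pair in $O\times O$ whose entries lie in different cells has an orbit containing more than half of $O\times O$. All such pairs thus lie in one orbit. So $B$ is 2-transitive on the family, and hence primitive.

Suppose this action does not contain $\mathrm{Alt}(m)$. By (F2) it has a base of at most $\sqrt m$ cells. Fixing one point in each of them fixes every cell of the family setwise, and so pins at least $m$ points. This gives $m\le D\sqrt m$, a contradiction.

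The commutator subgroup $[B,B]$ therefore induces a subdirect product of the alternating groups of the families. Suppose two factors are linked as in (F3). Since $m>6$, the linking isomorphism comes from a bijection $\pi$ between the two families. This is the only bijection between them that commutes with $[B,B]$. As $[B,B]$ is normal, $\pi$ commutes with $B$. A point of a cell $C$ then pins the points of $\pi(C)$, although these cells are distinct. This contradiction shows that $[B,B]$ induces the full product.

**Step 4: forming tables.** Choose a prime $q$ with $D<q\le2D$. Any $q$-cycle of cells within one family is induced by some $g\in B$ that fixes all other cells. The order of $g^q$ divides $D!$ and is prime to $q$. Hence a power of $g$ induces the same cycle and has order $q$. This *lift* is the identity on every other cell, because cells have fewer than $q$ points.

In each family, choose a cell $C_0$. Split the other cells into groups of $q-1$, leaving fewer than $q-1$ over. There are at least two groups. For each group, take a lift of a $q$-cycle on that group and $C_0$. The powers of this lift identify the cells of the group with $C_0$. These identifications arrange the used cells as the rows of a table, and every lift preserves its columns.

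Two cycles whose supports share exactly one element have a 3-cycle as their commutator. Taking commutators of powers of the lifts gives a 3-cycle on $C_0,C,C'$ for all rows $C,C'$ in different groups. These generate the alternating group on the rows. There are at least $D^2-2D\ge\rho$ rows.

Now complete $b$ with new reusable palettes:

- Label the points of each table by their column number.
- Label the at most $2D^2$ leftover points of each family distinctly.
- Give all remaining unlabeled points one further label.

In total at most $3D^3$ reusable labels occur. Make every point outside the constructed tables a $1\times1$ table.

The lifts preserve $b$, so $\mathrm{Alt}(\mathcal T)\le A_b$. Conversely, $A_b\le B$ preserves families, cells and labels, so $A_b\le\mathrm{Sym}(\mathcal T)$. ∎

The second lemma says that a small object cannot detect the sign of a large table.

**Lemma A.2.** *Let $Y$ have size at most $N$, and consider a table with $m\ge4\log N+10$ rows. If all even permutations of its rows fix $Y$, then all permutations of its rows do.*

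*Proof.* The alternating group permutes the objects occurring in $Y$, and $N<\binom m{\lfloor m/4\rfloor}$. By (F1), each such object $Z$ has a set $\Delta(Z)$ of fewer than $m/4$ rows such that even permutations fixing those rows fix $Z$.

We show by structural induction that every transposition $\tau$ of rows outside $\Delta(Z)$ fixes $Z$. This is clear for constants and for points outside the table. If $Z$ is a point of the table, its row must belong to $\Delta(Z)$, so the claim holds too.

Let $Z_0$ be a member of a tuple or multiset $Z$. Choose a transposition $\sigma$ outside $\Delta(Z)\cup\Delta(Z_0)$. By induction, $\tau Z_0=\tau\sigma Z_0$, and the even permutation $\tau\sigma$ fixes $Z$. If $Z$ is a tuple, this gives $\tau Z_0=Z_0$. If $Z$ is a multiset, it shows that $\tau Z_0$ and $Z_0$ have the same multiplicity. In both cases $\tau Z=Z$.

Taking $Z=Y$ gives an odd permutation that fixes $Y$. ∎

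### A.3 Simulation results

We prove Theorems 5.3 and 5.5 together. Both use $\Omega=\Pi^{16}$ for a set $\Pi$ of *probes*.

- In the **oriented setting**, $\Pi$ consists of $\Lambda_\rho$ and all oriented subsets of $S$, where $\rho=\max\{5,\lceil\log l\rceil\}$. Every object is called *admissible*.
- In the **label setting**, $\Pi=\Lambda_\rho$ with $\rho=\lceil4\log N\rceil+10$. Here $N=n^{O(k)}$, with $N\ge l$, is chosen at the end of the proof. Objects of size at most $N$ are *admissible*.

These designs have the claimed sizes. The second is a label design, because a tuple of labelings is a labeling over a product alphabet.

**Equivalent lists.** Run $(k+9),\Omega$-WL on $G$ and $H$. A *list* contains at most $k+9$ nodes and at most 16 probes. Write $\gamma\equiv\gamma'$ if lists $\gamma$ in $G$ and $\gamma'$ in $H$ can be padded, in corresponding slots, to positions with the same stable color. Primes always refer to $H$. We have three properties.

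- **(E1)** Deleting or rearranging corresponding entries preserves equivalence.
- **(E2)** Equivalent lists have the same isomorphism type of node entries. Points correspond to points, and a single permutation of $S$ maps all probes and points of $\gamma$ to those of $\gamma'$.
- **(E3)** If a node slot is free, there is a bijection $x\mapsto x'$ with $\gamma x\equiv\gamma'x'$. If a probe slot is free, every probe $b$ has a response $b'$ with $\gamma b\equiv\gamma'b'$.

Property (E2) follows from the initial colors, and (E3) from stability. For probes, note that the joint pattern in (1) records which coordinates of $\omega'$ equal which coordinates of $\omega$. So probes can be kept or rearranged. Nodes can be rearranged because the algorithm treats their slots symmetrically.

**Certificates.** A list is *short* if it has at most $k+4$ nodes and 4 probes. A *test* is a list of at most two points and two probes.

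Short lists $\gamma\equiv\gamma'$ **certify** objects $Y,Y'$ if, for all tests with $\gamma\beta\equiv\gamma'\beta'$, some $g\in\mathrm{Sym}(S)$ satisfies

$$g(Y,\beta)=(Y',\beta').$$

When the primed data are clear, we say that $\gamma$ certifies $Y$. Three rules follow.

- **(R1)** Equivalent short lists certify whatever their corresponding sublists certify.
- **(R2)** If $\gamma$ certifies $Y$, it certifies $f(Y)$ for every equivariant map $f$.
- **(R3)** Let $\gamma\equiv\gamma'$, and let $\gamma\lambda$ be short. If every equivalent pair $\gamma\lambda\equiv\gamma'\lambda'$ certifies the same objects $Y,Y'$, then $\gamma$ certifies $Y$.

For (R3), append $\lambda$ after the test, using (E3).

**Lemma A.3 (pairs).** *If $\gamma$ certifies admissible objects $Y_1$ and $Y_2$, then it certifies $(Y_1,Y_2)$.*

*Proof.* Let $\gamma\beta\equiv\gamma'\beta'$ for tests $\beta,\beta'$. For $i=1,2$, apply Lemma A.1 to the stabilizer of $Y_i$. This gives a labeling $b_i$ such that the stabilizer $A_i$ of $(Y_i,b_i)$ is tabular for some $\mathcal T_i$.

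The stabilizer $A_3$ of $\beta$ is also tabular. Its system $\mathcal T_3$ has one-column tables, obtained by splitting $S$ according to the labels, subsets and points in $\beta$. In the label setting, all three groups equal $\mathrm{Sym}(\mathcal T_i)$; for $i=1,2$ this follows from Lemma A.2.

Use (E3) to obtain $\eta=\gamma\beta b_1b_2\equiv\eta'$. Define

$$C_i=\{g: g(Y_i,b_i)=(Y_i',b_i')\}\quad(i=1,2),\qquad C_3=\{g:g\beta=\beta'\}.$$

The hypothesis and (E2) give the following property.

> $(*)$ If $\eta\tau\equiv\eta'\tau'$, where $\tau$ consists of at most two points or of one oriented set, then each $C_i$ contains a permutation mapping $\tau$ to $\tau'$.

In particular, each $C_i$ is a nonempty coset $g_iA_i$. It suffices to show that the three cosets intersect.

**Step 1: one point determines its component.** Join two points if they share a row in some $\mathcal T_i$. Suppose $\eta x\equiv\eta'x'$ for a point $x$. Call $y'$ a *partner* of $y$ if $\eta xy\equiv\eta'x'y'$. Partners exist by (E3). We claim that every point in the component of $x$ has exactly one partner.

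This holds for $x$. Suppose $y$ has the unique partner $y'$, and $z$ shares a $\mathcal T_i$-row with $y$. Let $z'$ be any partner of $z$, and append $y$ to $\eta xz$. Its response must be $y'$. By $(*)$, the point $z'$ lies in the row of $y'$ in $g_i\mathcal T_i$, and in the $g_i$-image of the column of $z$. This determines $z'$ and proves the claim.

The argument also shows that the partner map sends rows into rows of $g_i\mathcal T_i$, and sends each column into its $g_i$-image.

**Step 2: building a permutation.** For each $i$, let $T_i$ be any union of columns of $\mathcal T_i$ on which $A_i$ acts evenly. We construct $g$ such that

$$g_i^{-1}g\in\mathrm{Sym}(\mathcal T_i)\quad\text{and}\quad g_i^{-1}g\text{ is even on }T_i\qquad(i=1,2,3).\tag{2}$$

In the label setting we need only the first condition, and omit the oriented sets below.

Append to $\eta$ the set $U=S$ and an orientation $o_i$ of each $T_i$. By $(*)$, the response to $o_i$ is $g_io_i$. Define $\partial_y(y\wedge o)=o$, and put $\partial_yo=o$ when $y$ does not occur in $o$.

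Visit all points, one component at a time. Keep the first point $x$ of the current component in the list until that component is finished. To visit $y$, do the following.

1. Append $y$, and let $g(y)=y'$ be its response.
2. Append $U\setminus\{y\}$ and the three sets $\partial_yo_i$. By (E2), $y'\in U'$, and the responses are $U'\setminus\{y'\}$ and $\partial_{y'}o_i'$.
3. Delete the old $U$ and $o_i$, and let the new entries take their names. Delete $y$ unless it is $x$.

Each response is removed from $U'$, so $g$ is a bijection. On each component it is the partner map of Step 1. This gives the first condition of (2).

At the end, every oriented set has been reduced to a constant $\pm1$, and (E2) says that corresponding constants agree. Thus $g$ maps each original $o_i$ to $g_io_i$, which is the second condition.

Steps 1 and 2 use at most $(k+4)+2+3=k+9$ nodes and $4+2+2+8=16$ probes.

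**Step 3: satisfying all signs.** The set $Q=\bigcap_ig_i\mathrm{Sym}(\mathcal T_i)$ is nonempty by Step 2. This finishes the label setting.

In general, $Q$ is a coset. Its image under $g\mapsto(g_i^{-1}gA_i)_i$ is therefore an affine subspace of the $\mathbb F_2$-space $\prod_i\mathrm{Sym}(\mathcal T_i)/A_i$. If this subspace misses zero, some linear functional equals 1 on all of it. That functional is a sum of three parities on sets $T_i$ as in Step 2. It vanishes on the permutation in (2), a contradiction. So the image contains zero, and the three cosets intersect. ∎

**Lemma A.4 (multisets).** *Let $\alpha\equiv\alpha'$ be lists of $k$ nodes. Let $Z(a)$ and $Z'(a')$ be objects that are certified by $\alpha a,\alpha'a'$ whenever these lists are equivalent. Put*

$$X=\{\!\{Z(a)\mid a\in V(G)\}\!\},\qquad X'=\{\!\{Z'(a')\mid a'\in V(H)\}\!\}.$$

*If $X$ is admissible, then $\alpha$ certifies $X$.*

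*Proof.* By (R1) and Lemma A.3, for nodes $a,b$,

$$\alpha ab\text{ certifies }(Z(a),Z(b))\text{ whenever }\alpha ab\equiv\alpha'a'b'.\tag{3}$$

For $U\subseteq S$, let $[a]_U$ be the part of $X$ lying in the orbit $\mathrm{Sym}(U)Z(a)$. For $v\in U$ and $I\subseteq U$, let $[a]_{U,v,I}$ be the part lying in

$$\{gZ(a): g\in\mathrm{Sym}(U),\ g^{-1}(v)\in I\}.$$

Parts keep their multiplicities from $X$, and unions take the larger multiplicity. All parts are admissible. We use the same notation in $H$.

We claim that, for all equivalent partner lists, $\alpha aU$ certifies $[a]_U$ and $\alpha aUvI$ certifies $[a]_{U,v,I}$. We use induction on $|U|$, and for fixed $|U|$ on $|I|$.

If $U=\emptyset$, then $[a]_U$ consists of copies of $Z(a)$. By (E3) and (3), their number is the same on both sides. So (R2) applies.

Now let $v\in U$. The case $I=\emptyset$ is trivial. Otherwise choose $u\in I$, and append $u$, $I\setminus\{u\}$ and $U\setminus\{v\}$. By (E2), the responses are a point $u'\in I'$ and the corresponding sets. On both sides,

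$$[a]_{U,v,I}=[a]_{U,v,I\setminus\{u\}}\cup[a]_{U,v,\{u\}}.$$

The first part is certified by induction on $|I|$. The second part consists of the members of $X$ in one orbit of $\mathrm{Sym}(U\setminus\{v\})$, namely the orbit of $(u\,v)Z(a)$.

Apply (3) with the test $(U,u,v)$. It shows that $Z(b)$ lies in the second part exactly when $Z'(b')$ lies in its counterpart, for any response $b'$ to $b$. So the two second parts are both empty or both nonempty. If they are nonempty, append such a node $b$. They then equal $[b]_{U\setminus\{v\}}$ and $[b']_{U'\setminus\{v'\}}$, and are certified by induction on $|U|$.

The list now has at most $k+4$ nodes and 4 probes, so it is short. Lemma A.3 and (R2) certify the union, and (R3) removes the appended entries. Since $[a]_U=[a]_{U,v,U}$, another use of (R3) completes the induction.

Finally, for a $\mathrm{Sym}(S)$-orbit $\theta$ of objects, let $X_\theta$ and $X'_\theta$ be the parts lying in $\theta$. If $\alpha a\equiv\alpha'a'$, then $Z(a)$ and $Z'(a')$ lie in the same orbit. So these parts are both empty, or they equal $[a]_S$ and $[a']_S$ for a suitable $a$ and every response $a'$. By (R3), $\alpha$ certifies $X_\theta$. Repeated use of Lemma A.3 and (R2) certifies their union $X$. ∎

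**Proof of Theorems 5.3 and 5.5.** Run $k$-WL symbolically, with each point serving as its own ID:

$$X_G^0(\mathbf u)=(\text{isomorphism type of }\mathbf u,\ \hat{\mathbf u}),$$

$$X_G^{t+1}(\mathbf u)=\big(X_G^t(\mathbf u),M_1,\dots,M_k\big),\qquad M_i=\{\!\{X_G^t(\psi_i(\mathbf u,a))\mid a\in V\}\!\}.$$

Isomorphism types are treated as constants. Each round creates at most $(k+1)n^k$ objects. So for $t\le2n^k$ all sizes are bounded by some $N=n^{O(k)}$, which we use in the label setting.

For these $t$, any equivalent $k$-tuples $\mathbf u\equiv\mathbf u'$ certify $X_G^t(\mathbf u),X_H^t(\mathbf u')$. For $t=0$ this is (E2). In the inductive step, Lemma A.4 certifies each $M_i$, and Lemma A.3 with (R2) assembles the tuple.

Suppose $G$ and $H$ have the same output. Then some $k$-tuples $\mathbf u\equiv\mathbf u'$ exist. For $t=2n^k$, we obtain $g$ with $gX_G^t(\mathbf u)=X_H^t(\mathbf u')$. Given an order $\mathbf v$, replace $\mathbf v_i$ in $X_G^t(\mathbf u)$ and $g\mathbf v_i$ in $X_H^t(\mathbf u')$ by the label $i$. This gives

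$$c_k^t(\mathbf u,G^{\mathbf v})=c_k^t(\mathbf u',H^{g\mathbf v}).$$

These colors are stable. Replacing the $k$ entries one at a time shows that a stable tuple color determines the graph color. Hence $c_k(G^{\mathbf v})=c_k(H^{g\mathbf v})$ for every $\mathbf v$, and $P_k(G)=P_k(H)$. ∎

### A.4 Separation results

**Switches.** A *switch* is a graph $W$ with a block $B\subseteq S$ of its nodes and two *terminals*, marked by a common feature. It comes with a group of automorphisms preserving $B$. We require that 1-WL give all nodes of $W$ distinct colors once the points of $B$ have distinct IDs. An element of the group that exchanges the terminals is a *flip*.

The **sign switch** on a block $B$ of size $s\ge2$ has as nodes the points of $B$ and the $2^{s+1}$ oriented subsets of $B$. An oriented set $o$ is adjacent to $x$ and to $\partial_xo$, for each point $x$ occurring in $o$. Features mark the points, record the size of each oriented set, and distinguish $+1$ from $-1$. The terminals are the two orientations of $B$.

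Its group is $\mathrm{Sym}(B)$, and the flips are the odd permutations. Given IDs, each oriented set learns its underlying set in one round. By induction on its size, $o$ is then separated from $-o$ through $\partial_xo$. So this is a switch.

**Proof of Theorem 5.1.** Take two sign switches on $S$, sharing only $S$ and told apart by features. In $G$, join each terminal to the same orientation in the other switch. In $H$, join it to the opposite orientation. Pad both graphs with isolated nodes.

An isomorphism would act on each switch as its restriction to $S$ does. It would exchange both terminal pairs or neither, so none exists. With IDs, 1-WL separates all non-isolated nodes, so equal graph colors would give an isomorphism. Thus $P_2(G)\ne P_2(H)$.

Suppose $|\Omega|<l!$. Then no labeling in $\Omega$ is injective, so every $\omega$ is fixed by a transposition. This transposition is an automorphism of both graphs and exchanges both terminal pairs.

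For a pair of terminals from different switches, let $\phi$ exchange the second entry with its opposite. Let $\phi$ fix all other node pairs. We show by induction that

$$c_G^t(\omega,\mathbf u)=c_H^t(\omega,\phi\mathbf u).$$

This is clear for $t=0$. The multisets (1) agree because $\phi$ preserves patterns and does not depend on $\omega$.

By the transposition, exchanging the first entry instead of the second gives the same color in $H$. So if we keep one entry $u$ and let the other range over all nodes, we get the same multiset in both graphs. By the transposition again, this multiset is unchanged when a terminal $u$ is replaced by its opposite. This completes the induction, and the outputs agree. ∎

**CFI graphs with switches.** Let $R$ be a connected $d$-regular graph with $\nu$ vertices and edge set $E$. Give each edge $e$ its own switch $W_e$, with block $B_e$, terminals $e^0,e^1$ and group $\Gamma_e$.

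For $f\in\mathbb F_2^{V(R)}$, form $G_f$ by adding one gadget for each vertex $v$. It has a node $(v,\alpha)$ for each assignment $\alpha$ of bits to the edges at $v$ with sum $f_v$. This node is adjacent to the terminals $e^{\alpha_e}$. Unused points and padding nodes are isolated and form one further gadget. Switches count as gadgets too, and features record each node's gadget.

The group $\Gamma=\prod_e\Gamma_e$ acts on $S$. An element that flips the edge set $z$ maps $G_f$ isomorphically to $G_{f+\partial z}$, where $\partial z$ is the vector of degree parities of $z$.

Let $G=G_0$, and let $H_w=G_f$ for the vector $f$ that is 1 only at $w$. Flipping along paths shows that all $H_w$ are isomorphic. None is isomorphic to $G$, because every $\partial z$ has even weight. With IDs, 1-WL separates all non-isolated nodes. Hence $P_2(G)\ne P_2(H_w)$.

Say that $\omega$ **blocks** $e$ if no flip in $\Gamma_e$ fixes $\omega$. The blocked edges depend only on the $\Gamma$-orbit of $\omega$.

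For a position $p=(\omega,\mathbf u)$, an edge $e$ is *free* if it is unblocked and no entry of $\mathbf u$ lies in $W_e$ or in the gadget of an endpoint of $e$. The *shape* of $p$ records the $\Gamma$-orbit of $\omega$ and the gadget of each entry. Two positions are *neighbors* if they differ in at most one node entry, or only in $\omega$. For the independent version, omit the second case.

**Lemma A.5.** *Suppose each position $p$ of $G$ is assigned a nonempty set $h(p)\subseteq V(R)$, depending only on its shape, such that:*

1. *no entry of $p$ lies in the gadget of a vertex of $h(p)$;*
2. *any two vertices of $h(p)$ are joined by a path of free edges;*
3. *the sets assigned to neighboring positions intersect.*

*Then the algorithm gives $G$ and $H_w$ the same output.*

*Proof.* We show by induction on $t$ that $c_G^t(p)=c_{H_w}^t(p)$ for every $w\in h(p)$. For $t=0$, this holds because the graphs coincide outside the gadget of $w$.

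Consider one multiset in the update of $p$, and split it according to the shape of the neighboring position. Fix one shape, with assigned set $h'$, and choose $w'\in h(p)\cap h'$. Along a free path from $w$ to $w'$, take one flip fixing $\omega$ on each edge. Their product is an isomorphism $H_w\to H_{w'}$ that fixes $p$ and preserves shapes and joint patterns.

This part of the multiset is therefore the same in $H_w$ and $H_{w'}$. By induction, it is also the same in $H_{w'}$ and $G$. This completes the induction.

Split the output by shape as well. For each shape, an element of $\Gamma$ maps $H_w$ to some $H_{w'}$ with $w'$ in the assigned set. So the outputs agree on every shape. ∎

Now take $R$ from (F4), with $d\ge16k/\delta$ and $|E|\ge kd/\delta$.

**Lemma A.6.** *If $k,\Omega$-WL distinguishes $G$ from $H_w$, then some $\omega$ blocks at least $(1/2-2\delta)|E|$ edges. If the independent version does so, then some $\omega$ blocks at least $(1-\delta)|E|$ edges.*

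*Proof.* Suppose the first bound fails. The node entries affect at most $kd\le\delta|E|$ edges. So fewer than $(1-\delta)|E|/2$ edges are non-free in any position.

If every component of the free edges had at most $\nu/2$ vertices, (F4) would give at least $(1-\delta)d\nu/4=(1-\delta)|E|/2$ edges between components. Hence some component has more than $\nu/2$ vertices. Take it as $h(p)$. Any two such sets intersect, and Lemma A.5 applies.

Suppose the second bound fails. For each $\omega$, the unblocked edges have average degree at least $\delta d\ge16k$. By (F5), they contain a $(4k+1)$-connected subgraph. Choose one for each $\Gamma$-orbit.

Delete from this subgraph every vertex whose gadget contains an entry of $\mathbf u$, and both endpoints of every edge whose switch contains one. At most $2k$ vertices are deleted. Let $h(p)$ be the rest. It is connected by free edges, and two such sets for the same $\omega$ intersect. Lemma A.5 applies again. ∎

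**Proof of Theorem 5.2.** Choose $\delta$ small in terms of $\varepsilon$, and fix $d$ as above. Use sign switches with blocks of size $s=\lfloor\kappa\mu\rfloor$, for a constant $\kappa\le1/3$. Let $\nu$ be the largest even integer with $sd\nu/2\le l$.

Since $l/s\ge1/\kappa$, a small enough $\kappa$ ensures that (F4) applies, that $|E|\ge kd/\delta$, and that $s|E|\ge(1-\delta)l$. Before padding, the graphs have $O(l2^s)=O(n^{5/6})$ nodes. So they can be padded to $n$ nodes when $l$ is large.

A labeling that blocks $e$ is injective on $B_e$, since otherwise a transposition of $B_e$ fixes it. If it blocks $j$ edges, its orbit has at least $(s!)^j\ge(s/3)^{sj}$ members. Lemma A.6 now gives

$$|\Omega|\ge(s/3)^{(1/2-2\delta)(1-\delta)l}\quad\text{in (a)},\qquad |\Omega|\ge(s/3)^{(1-\delta)^2l}\quad\text{in (b)}.$$

We have $s=\Theta(\mu)$, and $\mu\to\infty$ as $l\to\infty$. Both bounds follow. ∎

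**Proof of Proposition 5.6.** Use a switch consisting of four points and two disjoint edges, with one terminal on each edge. Its group is generated by the double transposition that exchanges the two edges and their terminals. This flip is an even permutation of $S$.

Take $\delta=1/100$ and $|E|\ge(1-\delta)l/4$. The graphs have $O(l)$ nodes before padding. By Lemma A.6, some $\omega$ blocks more than $l/10$ edges.

Put $r=\lfloor l/10\rfloor$. If $|\Omega|<\binom lr$, then (F1) gives a set of fewer than $r$ points such that every even permutation fixing them fixes $\omega$. Only edges whose blocks meet this set can be blocked, a contradiction. Hence $|\Omega|\ge\binom lr\ge10^r\ge2^{l/4}$ for large $l$. ∎
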